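# Teaching Deterministic Hidden-State Environments Without Resets: Tight Bounds for Between $C\log n$ and $n/2$ Extra States

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long one demonstration must be, in the worst case, to teach a deterministic environment whose states are hidden. The environment is reduced and strongly connected, with $n$ states and $2\le p\le 2^n$ actions. The learner knows only that there are at most $n+\Delta$ states. For $C\log n\le\Delta\le n/2$, where $C$ is an absolute constant, the answer is $\Theta(p^{\Delta+1}n^3)$. This matches Vasilevskii's 1973 lower bound, which holds even when the teacher has a trusted reset. The upper bounds without a reset that we know of are larger by a factor of at least $n\log n$. Our teacher is randomized, and deterministic if $\Delta\ge C\log^2 n$. For $\log_p n\le\Delta\le\min(C\log n,n/2)$ we match the lower bound up to a factor polylogarithmic in $pn$.

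## 1 Introduction

A teacher acting inside an environment cannot present its examples independently, because each starts where the last one ended. Consider an instructor showing a trainee how a device responds to its buttons. Between lessons the instructor presses "clear". But the effect of that button is one of the things being taught. For all the trainee knows, the device remembered the previous lesson, and would have responded differently had the lessons come in another order.

Walsh and Goschin [2012] introduced the *sequential teaching dimension* to measure the cost of teaching a whole model along one trajectory. Their algorithm computes a supervised teaching set and then tours it. This is sound when the learner sees the states. When it sees only actions and rewards, it cannot tell where each example began, and a tour need not identify the model.

We study that case for deterministic environments. A teaching sequence is then what the testing literature calls a *checking sequence*. Suppose the target has $n$ states and $p$ actions, and the learner allows $\Delta$ extra states. The worst-case cost with a trusted reset is $\Theta(p^{\Delta+1}n^3)$ for $\Delta\le n$ [Vasilevskii, 1973; Chow, 1978]. We prove that a single trajectory achieves the same cost when $C\log n\le\Delta\le n/2$ and $p\le2^n$ (Theorem 2). We come within polylogarithmic factors for smaller $\Delta$, provided $p^\Delta\ge n$ (Theorem 3).

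Our approach has three parts. First, the teacher builds a long word that provably resets any consistent hypothesis. Second, it spends this expensive reset on a small fraction of the examples. A false hypothesis that survives them must have arranged nearly all its extra states as a single combination lock. Third, the teacher shows each remaining example just once. It chooses the order and connecting routes so that such a lock cannot carry information into the example that exposes it.

## 2 Alternate Approaches

The teaching dimension is due to Goldman and Kearns [1995]. Later work on sequential teaching often fixes a particular learner, such as Q-learning [Zhang et al., 2020]. Like Walsh and Goschin, we require success with every consistent learner.

Checking sequences go back to Moore [1956] and Hennie [1964]. Many constructions need special structure, such as a distinguishing sequence [Hierons and Ural, 2006] or a unique input/output sequence for each state [Yao et al., 1993].

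The closest work for general targets is that of Yannakakis and Lee [1995]. They concatenate random tests and take a union bound over all hypotheses. For $\Delta=0$ they obtain length $O(pn^3+\min(p,n)\,n^4\log n)$. The method extends to extra states. Applied directly, it repeats each test about $pn\log(pn)$ times, giving $O(p^{\Delta+2}n^4\log(pn))$ for $\Delta\le n$. See Lee and Yannakakis [1996] and Gaudel et al. [2013] for surveys.

We use their union bound in Lemma 2 and Theorem 3, and derandomize it as Nisan [1992] did for universal traversal sequences. Lemma 1 is the argument of Vasilevskii and Chow, and the bound in Theorem 1 is Vasilevskii's. We prove both for completeness.

## 3 Teachers and Learners

### 3.1 Teaching with Hidden States

An *environment*, or Mealy machine, has finitely many states and actions $0,\dots,p-1$, where $p\ge2$. A state and an action determine a reward and a next state. We write $s\cdot x$ for the state reached from $s$ by the word $x$. Two states are *equivalent* if they give the same rewards on every word.

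The *target* $A$ has $n\ge2$ states and starts in state $r$. We assume throughout that it is strongly connected and *reduced*, meaning that no two of its states are equivalent. A *rival* is any environment with at most $n+\Delta$ states. A state $q$ of a rival *passes $x$ at $s$* if $q$ and the target state $s$ give the same rewards on $x$. Otherwise it *fails*. When $s$ is omitted it is $r$.

**Definition 1.** *A word $x$ is a* teaching sequence *for $A$ if, for every state $q$ of every rival, $q\cdot x$ is equivalent to $r\cdot x$ whenever $q$ passes $x$. The* sequential teaching dimension *$TD_S(n,p,\Delta)$ is the maximum, over targets, of the length of a shortest teaching sequence.*

Intuitively, any learner consistent with the demonstration predicts all future rewards correctly. In particular, a consistent rival that is reduced and strongly connected is isomorphic to $A$.

### 3.2 The Supervised Teaching Set

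There is a set $W$ of at most $n-1$ words, each of length at most $n-1$, such that any two states of $A$ give different rewards on some word of $W$ [Moore, 1956]. It can be computed in polynomial time. A rival state *resembles* $s$ if it passes every word of $W$ at $s$. It can resemble at most one state.

A *loop* is a word that takes $r$ to $r$ in $A$. Fix a shortest word $\alpha_s$ from $r$ to each $s$, and a shortest word from each state back to $r$. Let $\langle x\rangle$ be $x$ followed by the return word of $r\cdot x$. The *tests* are the loops
$$\tau(s,v,w)=\langle\alpha_s\,v\,w\rangle,\qquad |v|\le\Delta+1,\quad w\in W.$$
We call $v$ the *middle* of the test.

**Lemma 1.** *Let $Y$ be a set of states of a rival, each $y\in Y$ resembling a state $\bar y$ of $A$. Call $(y,v)$* wrong *if $y$ fails $v$ at $\bar y$, or $y\cdot v$ does not resemble $\bar y\cdot v$. If some $y\in Y$ is not equivalent to $\bar y$, then a wrong pair exists. If $(y,z)$ is wrong with $|z|$ minimal, then $y\cdot z_1\cdots z_i$ is at distance exactly $i$ from $Y$ for every $i<|z|$. In particular, $|z|\le n+\Delta+1-|Y|$.*

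*Proof.* A word on which $y$ and $\bar y$ differ gives a wrong pair. Suppose $y\cdot z_1\cdots z_i=y'\cdot v$ with $y'\in Y$ and $|v|<i<|z|$. By minimality this state resembles both $\bar y\cdot z_1\cdots z_i$ and $\bar y'\cdot v$, so these coincide. Then $(y',vz_{i+1}\cdots z_{|z|})$ is a shorter wrong pair, a contradiction. Thus at least $|z|-1$ states lie outside $Y$. □

Taking $Y=\{q\cdot\alpha_s\}_s$ shows that a state $q$ passing all tests is equivalent to $r$. For $\Delta\le n$ the tests have total length $O(p^{\Delta+1}n^3)$. This cannot be improved.

**Theorem 1** (Vasilevskii). *Let $n\ge20$ and $\Delta\ge1$, with $\Delta\ge2$ if $p=2$. Then $TD_S(n,p,\Delta)=\Omega(p^{\Delta+1}n^3)$.*

*Proof.* Let $N=n-3$ and use states $r,d,g_0,\dots,g_N$.

- Action 0 sends $g_i$ to $g_{i+1}$ for $i<N$, and all other states to $d$.
- Action 1 sends $r$ to $g_0$, and all other states to $r$.
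- Every other action sends all states to $d$.

The only nonzero reward is for action 1 at $g_N$. The target is strongly connected, and the words $0^{N-i}1$ and $10^N1$ show that it is reduced.

Consider words $v$ of length $\Delta+1$ that end in $010$ if $p=2$, or in an action at least 2 if $p\ge3$. There are at least $p^{\Delta+1}/8$ of them, and each takes every state to $d$. Take such a $v$, a state $s=g_i$ with $i<N/2$, and an integer $t\in[N/4,N/2)$.

Build a rival by adding states $y_1,\dots,y_\Delta$ to $A$, where $y_j$ copies the rewards and transitions of $s\cdot v_1\cdots v_j$. Redirect transitions so that $v$ leads along $s,y_1,\dots,y_\Delta,g_{N-t}$. Started at $r$, this rival tracks $A$ until that path is completed. It rejoins $A$ after the next nonzero action or after $t+1$ zeros, whichever comes first. So it gives a wrong reward only if the teacher plays $v0^t1$ when $A$ is at $s$.

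Let $x$ be a teaching sequence, so that $x1$ is one too. Suppose this pattern does not occur in $x1$. Then the rival passes $x1$ and ends in the target's state or a copy of it. From there, leave the added states if necessary, follow a shortest path to $s$, and play $v0^t1$. The rewards differ, a contradiction.

So all $\Omega(p^{\Delta+1}n^2)$ patterns occur. An occurrence is determined by the maximal run of zeros before its final 1, and that run has length at least $N/4$. □

The same count applies if the teacher may use trusted resets.

## 4 Building a Reset

We first construct a word that acts as a reset on every rival that survives it.

**Definition 2.** *A word over $M$ letters is* $K$-blocking *if, in its run on any deterministic automaton with at most $K$ states from any start state, some state is followed by each of the $M$ letters.*

**Lemma 2.** *A random word of suitable length $O(M^2K\log(MK))$ is $K$-blocking with probability at least $1-2^{-K-1}$. A $K$-blocking word can also be built deterministically, in time and length $2^{O(\log^2(MK))}$.*

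*Proof.* If a word is not blocking, there are an automaton, a start state, and a forbidden letter at each state such that the run never uses a forbidden letter. There are at most $K^{KM+1}M^K$ such choices. A random word of length $T$ avoids the forbidden letters of a fixed choice with probability $(1-1/M)^T$. A union bound gives the first claim.

Nisan's generator [Nisan, 1992] is computable in polynomial time. It fools read-once branching programs of width $b$ and length $t$, with error $\epsilon$, using $O(\log t\cdot\log(bt/\epsilon))$ seed bits.

Encode letters by $\lceil\log_2M\rceil$ bits, so that each has probability at least $1/(2M)$. Fix an automaton and its forbidden letters. From a given state, $\lceil2M\ln(4K)\rceil$ random letters avoid them with probability at most $1/(4K)$. This event is computed in width $O(MK)$. With $\epsilon=1/(4K)$, a union bound shows that some output of the generator uses a forbidden letter from every start state. So the concatenation of all outputs is blocking. □

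We use loops as letters. If a rival passes a blocking word over some set of loops, then one of its states passes every loop in the set.

**Lemma 3.** *Let $\Delta<n$, and let $\beta$ be a loop of length $O(n^2)$ that visits every state of $A$. There are loops $\Gamma_0$ and $\Gamma$ with the following property. Any rival that passes $\Gamma_0$ from some state has a state $q^*$ such that $q^*\cdot\beta=q^*$, and $q\cdot\Gamma=q^*$ for every $q$ that passes $\Gamma$.*

*These loops can be built in time and length $n^{O(1)}$ with success probability at least $1-2^{-n}$, or deterministically in time and length $2^{O(\log^2n)}$.*

*Proof.* Let $\beta_u$ be a prefix of $\beta$ ending at $u$. The *checks* are the loops $\langle\beta_uw\rangle$, for all states $u$ and all $w\in W$. Let $\Gamma_0$ be an $(n+\Delta)$-blocking word over the letters $c$ and $\beta cc'$, where $c,c'$ range over checks. Let $\Gamma$ be one over the letters $\beta$ and $c\beta$.

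A rival passing $\Gamma_0$ has a state $q_0$ that passes all its letters. Hence $q_0\cdot\beta_u$ resembles $u$ for every $u$. The rival has fewer than $2n$ states, so some $u_0$ is resembled by exactly one of them. Every state that passes all checks is taken to that state by $\beta_{u_0}$. It is therefore taken by $\beta$ to $q^*:=q_0\cdot\beta$.

Since $q_0$ passes each $\beta cc'$, the states $q^*$ and $q^*\cdot c$ pass all checks. So every letter of $\Gamma$ fixes $q^*$.

In a passing run of $\Gamma$, some state is followed by every letter. This state passes all checks, and at some time it is followed by $\beta$. The run is then at $q^*$, and the remaining letters fix $q^*$. □

## 5 Teaching Along One Trajectory

Playing $\Gamma$ before every test would teach the target, but at far too high a cost. We now show that almost all tests can share their resets.

**Theorem 2.** *There is a constant $C$ such that, for $2\le p\le2^n$ and $C\log n\le\Delta\le n/2$,*
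$$TD_S(n,p,\Delta)=\Theta(p^{\Delta+1}n^3).$$
*For every reduced, strongly connected target, Algorithm 1 outputs a teaching sequence of length $O(p^{\Delta+1}n^3)$ with probability at least $1-2^{-n}$, in time polynomial in $n$ and $p^\Delta$. If $\Delta\ge C\log^2n$, it can be made deterministic.*

The lower bound is Theorem 1. The next three subsections prove the rest.

### 5.1 The Teacher

Set
$$k=\min\big(\lfloor\Delta/100\rfloor,\lfloor\sqrt n\rfloor\big),\qquad h=\Delta+1-k.$$
A test is *short* if its middle has length at most $h$, and *long* otherwise.

**Routes.** After $i$ states have been visited, the nearest unvisited state is at distance at most $i$. So there is a loop $\mu$ of length at most $k^2+n\le2n$, with prefixes $\mu_1,\dots,\mu_k$ that end at distinct states. Let $\beta'$ be a loop of length at most $n^2$ through all states. Apply Lemma 3 to $\beta=\beta'\mu$, and put $\gamma=\max(|\Gamma_0|,|\Gamma|)$.

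For each $j=0,\dots,k-1$, partition the states of $A$ into *groups* with sizes between $2j+2$ and $4j+4$. We treat groups from different partitions as distinct. For a group $G$ of the $j$th partition, fix a loop $\omega_G$ of length at most $(4j+5)n$ through all its states. For $u\in G$, let $\omega_{G,u}$ be a prefix of $\omega_G$ that ends at $u$.

A long test $\tau(s,v,w)$ has *deficit* $j=\Delta+1-|v|$, so $0\le j<k$. Its *trail* is the set
$$\{s\cdot v_1\cdots v_i: 0<i<|v|\}.$$
The trail has at most $\Delta\le n/2$ states. By averaging, some group of the $j$th partition has at least $j+1$ states off the trail. Assign the test to one such group.

**Batches.** Two words are *close* if they have a common subsequence of length $\Delta+1-4k$. From the tests assigned to each group, greedily remove *batches* of $\gamma$ tests, no two of which have close middles. When the greedy choice can no longer complete a batch, make each remaining test a batch by itself.

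**A hitting set.** A *cube* is a set of $2^k$ words of a common length at most $\Delta+1$, obtained by fixing all but $k$ positions and allowing two given actions at each of those $k$.

Let $V\le2p^{\Delta+1}$ be the number of words of length at most $\Delta+1$. Two opposite corners determine a cube, so there are at most $V^2$ cubes. In any family of cubes, some word lies in at least a $2^k/V$ fraction. Greedy selection therefore gives a set $H$ that meets every cube, with
$$|H|\le1+2^{-k}V\ln(V^2).$$

**Audited words.** The following words will each receive their own reset.

- **(A1)** All words $yvw$ with $|v|\le h$ and $w\in W$, where $y$ is one of the words $\alpha_s$, $\beta'\mu_i$ or $\omega_G\mu_i$.
- **(A2)** All words $t\,\omega_{G,u}\,w$, where $t$ is empty or a short test, $G$ is a group, $u\in G$ and $w\in W$.
- **(A3)** All tests whose middle is in $H$.

---

**Algorithm 1** Teaching without a trusted reset

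1. Play $\Gamma_0$.
2. For each audited word $x$, play $\Gamma\langle x\rangle$.
3. For each batch $t_1,\dots,t_b$, with group $G$, play
$$\Gamma\;\omega_G\mu\,t_1\;\omega_G\mu\,t_2\;\cdots\;\omega_G\mu\,t_b.$$

---

### 5.2 Correctness

Suppose a rival passes the whole sequence, and let $q^*$ be given by Lemma 3. The rival is at $q^*$ after every copy of $\Gamma$, so $q^*$ passes every audited word. It suffices to show that $q^*$ is equivalent to $r$, since equivalence persists under further actions. Assume it is not.

Put $q_s=q^*\cdot\alpha_s$. By (A1), $q_s$ resembles $s$. These $n$ distinct states are the *representatives*, and $q_r=q^*$. The other states, at most $\Delta$ in number, are *extra*.

**Claim 1.** *For every group $G$, we have $q^*\cdot\omega_G\mu=q^*$.*

*Proof.* We know that $q^*\cdot\beta'\mu=q^*$. If the claim fails, then $q^*\cdot\omega_G\mu_i\ne q^*\cdot\beta'\mu_i$ for every $i$. By (A1) both states resemble $r\cdot\mu_i$, so at least one is extra. Different $i$ give different extra states.

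Let $Y$ consist of all these states and the representatives. Then $|Y|\ge n+k$, so Lemma 1 gives a wrong pair whose word has length at most $h$. This contradicts (A1). □

Now apply Lemma 1 to the representatives alone, and fix a wrong pair $(q_s,z)$ with $|z|$ minimal. By (A1), $h<|z|\le\Delta+1$. There is a word $w\in W$ such that $q^*$ fails
$$t^*=\tau(s,z,w),$$
either at the last action of $z$ or during $w$.

Let $L_i$ be the set of rival states at distance $i$ from the representatives. By Lemma 1, the run of $z$ from $q_s$ is in $L_i$ after $i$ steps, for every $i<|z|$. The sets $L_1,\dots,L_h$ are nonempty and contain at most $\Delta=h+k-1$ states in total. So at most $k-1$ of them have more than one state.

**Claim 2.** *If the run of a word $v$ from a representative reaches $L_h$, then $v$ is close to $z$.*

*Proof.* Call $i\in\{2,\dots,h\}$ *narrow* if $L_{i-1}$ and $L_i$ are singletons. At least $h-2k$ indices are narrow. For such an index, $z_i$ leads from the state of $L_{i-1}$ to that of $L_i$.

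Suppose that at $k$ narrow indices a second action does the same. Allowing both actions at these positions gives a cube. All its words $z'$ visit the same rival states as $z$ when run from $q_s$. The rival state after $h$ actions resembles both $s\cdot z_1\cdots z_h$ and $s\cdot z'_1\cdots z'_h$, because $h<|z|$. So the target is also in the same state after these $h$ actions, and the remaining actions of $z'$ and $z$ agree. Hence $q^*$ fails $\tau(s,z',w)$ for every $z'$ in the cube. This contradicts (A3).

Thus there are at least $h-3k=\Delta+1-4k$ narrow indices at which $z_i$ is the only such action. Distance from the representatives increases by at most one per step. So the run of $v$ first enters $L_1,\dots,L_h$ in that order, and first enters $L_i$ from $L_{i-1}$. At each of these indices it must use $z_i$. This gives the required common subsequence. □

**Claim 3.** *If the middle of a test $t$ is not close to $z$, then $q^*\cdot t=q^*\cdot t'$ for some short test $t'$.*

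*Proof.* Write $t=\tau(a,v,w')$. By Claim 2, the run of $v$ from $q_a$ stays at distance less than $h$ from the representatives.

We show by induction that each state of this run resembles the corresponding target state. This holds for $q_a$. Suppose the current state $q$ resembles $u$, and write $q=q_b\cdot y$ with $|y|<h$. By (A1), $b\cdot y=u$. Again by (A1), $q\cdot e$ resembles $u\cdot e$ for every action $e$.

At the end of the run we therefore have $q_a\cdot v=q_b\cdot y$ and $a\cdot v=b\cdot y$, for some $b$ and some $y$ with $|y|<h$. The tests $t$ and $t'=\tau(b,y,w')$ continue with the same word $w'$ and the same return word. □

It remains to show that the teacher plays $t^*$ when the rival is at $q^*$. Let $j=\Delta+1-|z|$ be the deficit of $t^*$, and let $G$ be its group.

The run of $z$ visits $|z|-1$ distinct extra states that resemble states of the trail of $t^*$. At most $\Delta-(|z|-1)=j$ extra states remain. Since $G$ has at least $j+1$ states off the trail, some $u\in G$ is resembled by $q_u$ alone.

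By (A2), $\omega_{G,u}$ takes $q^*$ to $q_u$. It also takes $q^*\cdot t'$ to $q_u$ for every short test $t'$. Therefore $\omega_G\mu$ takes all these states to one state, which is $q^*$ by Claim 1.

Now consider the batch that contains $t^*$. No earlier test in it has a middle close to $z$. By Claim 3 and induction, every test of the batch up to and including $t^*$ starts at $q^*$. So the rival fails $t^*$. This contradiction proves that the output is a teaching sequence.

### 5.3 Length and Running Time

At most $n^2p^{\Delta+1-j}$ tests have deficit $j$. Together with its route $\omega_G\mu$, each takes $O((j+1)n)$ actions. Their total length is
$$O\Big(p^{\Delta+1}n^3\sum_{j\ge0}(j+1)p^{-j}\Big)=O(p^{\Delta+1}n^3).$$
The copies of $\Gamma$ before full batches add at most one action per test. We show that everything else is negligible.

A middle close to a given middle is specified by a subsequence of the given one, its own length, the positions of that subsequence, and at most $4k$ further actions. Since $4k\le0.04(\Delta+1)$, the entropy bound gives $\binom{\Delta+1}{4k}\le2^{(\Delta+1)/4}$. The number of such middles is thus at most
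$$(4k+1)\binom{\Delta+1}{4k}^2p^{4k}\le p^{0.6(\Delta+1)}.$$

So choosing a test for a batch excludes at most $D=n^2p^{0.6(\Delta+1)}$ tests, including itself. A full batch can be formed whenever at least $\gamma D$ tests of a group remain. There are at most $n^2$ groups, so the resets of all singleton batches cost at most $n^4\gamma^2p^{0.6(\Delta+1)}$.

Using $\log_2p\le n$, the number of audited words is at most
$$n^{O(1)}(p^h+|H|)\le n^{O(1)}2^{-k}p^{\Delta+1}.$$
Each costs $\gamma+O(n^2)$ actions. These costs, the singleton resets and $\Gamma_0$ together total at most
$$n^{O(1)}\gamma^2\,2^{-k}p^{\Delta+1}.$$

Take $C$ large. The condition $C\log n\le\Delta\le n/2$ then forces $n$ to be large, and the last expression is at most $p^{\Delta+1}$ in both cases:

- $\gamma=n^{O(1)}$ and $\Delta\ge C\log n$;
- $\gamma=2^{O(\log^2n)}$ and $\Delta\ge C\log^2n$.

All enumerations and greedy choices take time polynomial in $n$ and $p^\Delta$. Randomness is used only in Lemma 3. This completes the proof of Theorem 2. □

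### 5.4 Fewer Extra States

For smaller $\Delta$ the audited words are no longer negligible. A different teacher still comes close to the lower bound.

**Theorem 3.** *If $1\le\Delta\le n/2$ and $p^\Delta\ge n$, then*
$$TD_S(n,p,\Delta)=O\big(p^{\Delta+1}n^3\cdot\Delta^3\log^2(pn)\big).$$

*Proof.* Rewards that do not occur in $A$ may be identified with each other. There are then at most $e^\Lambda$ rivals with a start state, where $\Lambda=O(pn\log(pn))$.

Begin with $\lceil n^2(\Lambda+1)\rceil$ trials. Each walks to a uniformly random state and plays a uniformly random word of $W$. If some target state is resembled by no state of a rival, that rival fails each trial with conditional probability at least $n^{-2}$. By a union bound we can fix trials that all such rivals fail. Their length is $O(pn^4\log(pn))$, which is within the claimed bound.

*Anchors.* In any set of target states, repeatedly split by a word of $W$ and keep a smallest part. This separates one state from the rest of the set using at most $\log_2n$ words. Remove that state and repeat, as in recursive teaching [Zilles et al., 2011]. We obtain $\Delta+1$ *anchors* and a set $I\subseteq W$ that separates each anchor from all other states. Put $m=|I|\le(\Delta+1)\log_2n$.

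In a surviving rival, choose one state resembling each target state. Each of the at most $\Delta$ other states agrees on $I$ with at most one anchor. So for some anchor exactly one rival state agrees with it on $I$. Call that anchor *sound*.

The teacher visits each anchor in turn and plays the following word there, with the anchor in the role of $r$. Take as checks the $m$ loops $\langle w\rangle$, for $w\in I$. The checks and tests form an alphabet of $M\le3n^2p^{\Delta+1}$ letters. Draw $N$ letters independently. Each is a uniform check with probability $1/2$, and otherwise a uniform letter.

Put $N_0=\lceil2m(\Lambda+2)\rceil$. For a suitable $N=O(mM\log M+m^2\Lambda)$, we claim that both of the following hold with positive probability.

1. No rival passes the word while starting $N_0$ or more letters in states that fail some check.
2. For every nonempty set $T$ of letters and every map $\kappa$ from $T$ to checks, at least $N_0$ positions have this property: the first letter $t\in T$ at or after the position exists and is immediately followed by $\kappa(t)$.

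A letter started in a state that fails some check is failed with conditional probability at least $1/(2m)$. So (1) fails with probability at most $e^{\Lambda-N_0/(2m)}\le e^{-2}$.

For (2), let $\theta\ge|T|/(2M)$ be the probability of drawing a letter of $T$. Put $b=\lfloor1/(2\theta)\rfloor$, so that $b+1\le3M/|T|$. Cut the word into blocks of $2b+2$ letters. Call a block good if its first $b$ letters avoid $T$, its next $b+1$ letters meet $T$, and the first such letter $t$ is followed by $\kappa(t)$.

Blocks are independently good with probability at least $\frac12\cdot\frac13\cdot\frac1{2m}$, and each good block supplies at least $b+1$ positions. For $N\ge6M$ there are at least $N/(4b+4)$ blocks. By the Chernoff bound, fewer than $N/(96m)$ positions are supplied with probability at most $\exp(-N|T|/(1152mM))$. There are at most $M^{2i}$ pairs $(T,\kappa)$ with $|T|=i$. A union bound proves the claim, and we fix such a word for each anchor.

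Suppose a rival passes the word of a sound anchor. At most one of its states passes all checks. By (1), there is such a state $q$, and the run visits it at a letter boundary.

Let $T$ be the set of letters that $q$ fails or that move $q$ to another state. For each $t\in T$ there is a check $\kappa(t)$ such that $q$ fails $t\kappa(t)$. If $T$ were nonempty, the rival could not be at $q$ at any position given by (2), which contradicts (1). So $q$ passes all tests, and by Lemma 1 it is equivalent to the anchor.

There are $\Delta+1$ anchors and each letter has length $O(n)$. Since $m\le n$ and $\log M=O(\Delta\log(pn))$, the total length is as claimed. □

## 6 Conclusions

For reduced, strongly connected deterministic environments with hidden states, $p\le2^n$ actions and $C\log n\le\Delta\le n/2$ extra states, the worst-case sequential teaching dimension is $\Theta(p^{\Delta+1}n^3)$. In this range a trusted reset improves the worst case by only a constant factor. The plan of Walsh and Goschin, to build a supervised teaching set and tour it, survives the loss of visible states if the teacher audits a small fraction of the examples and chooses the order and routes with care. For smaller $\Delta$ with $p^\Delta\ge n$, the same holds up to polylogarithmic factors.

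We have not determined the dimension for $\Delta<\log_pn$, which includes $\Delta=0$, or for $\Delta>n/2$. Our bounds concern the worst target, and we make no claim of optimality for each individual target or for noisy environments.
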